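\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tO}{\tilde O}
\newcommand{\E}{\mathbf E}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\header}[1]{\smallskip\noindent\textbf{#1}}

\title{Which Mixing Time Matters?\\ Pair-Adaptive Estimation of Effective Resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the effective resistance $R(s,t)$, and of its truncation $R_L(s,t)$ to walks of length $L$, within additive error $\epsilon\le1$ in a connected unweighted graph. The BiSPER algorithm of Cui, Wang and Wei estimates $R_L$ in $\tO(L^{7/3}/\epsilon^{2/3})$ time. When $L$ is the inverse spectral gap up to logarithms, later work estimates $R$ in $\tO(L^{4/3}/\epsilon^{2/3})$ time and shows that the worst-case query complexity is $\tilde\Theta(L/\epsilon^{2/3})$.

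We replace most of this dependence on $L$ by the \emph{pair mixing time} $T\le L$, the number of steps after which the walks from $s$ and $t$ have squared degree-weighted $\ell_2$ distance $O(\epsilon/L)$. Without knowing $T$, and with no spectral assumption, our algorithm estimates $R_L$ with high probability using
\[
\tO\big(T/\epsilon^{2/3}+\sqrt{TL/\epsilon}\big)
\]
queries. With other parameters it takes $\tO(T^{4/3}/\epsilon^{2/3}+T^{3/4}\sqrt{L/\epsilon})$ time. If $L$ is at least the usual truncation length $\Lmax$, it also estimates $R$. For small $\epsilon$ and $T$ at least logarithmic, we prove that the query bound is optimal up to logarithmic factors among algorithms that know only an upper bound $L$ on $\Lmax$.
\end{abstract}

\section{Introduction}
Effective resistance (ER) measures how well two nodes of a graph are connected, and is used in sparsification, clustering and graph learning. Local algorithms for it start from the series
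\begin{equation}\label{eq:series}
R(s,t)=\sum_{\ell\ge0}a_\ell,\qquad
a_\ell=\frac{p^{(\ell)}(s,s)}{d(s)}-\frac{p^{(\ell)}(s,t)}{d(t)}-\frac{p^{(\ell)}(t,s)}{d(s)}+\frac{p^{(\ell)}(t,t)}{d(t)},
\end{equation}
valid on connected non-bipartite graphs \cite{PLYG}. Here $p^{(\ell)}$ is the $\ell$-step transition probability and $d(\cdot)$ is the degree. The \emph{truncated} ER is $R_L=\sum_{\ell\le L}a_\ell$. It approximates $R$ once $L$ reaches a length $\Lmax$ determined by the spectral gap.

Let $d=\min\{d(s),d(t)\}$ and let $m$ be the number of edges. The main theorem of Cui, Wang and Wei \cite{CWW} estimates $R_L$ within error $\epsilon$ in time
\begin{equation}\label{eq:bisper}
\tO\big(\min\{L^{7/3}/\epsilon^{2/3},\ L^3/(\epsilon d)^2,\ mL\}\big).
\end{equation}
For the untruncated value, Cui, Wei and Yang \cite{CWY} lowered the first term to $L^{4/3}/\epsilon^{2/3}$ and the last to $m$, where $L$ now stands for the inverse of a given lower bound on the gap. They also showed that the worst-case query complexity is $\tilde\Theta(\min\{L/\epsilon^{2/3},L^3/(\epsilon d)^2,m\})$.

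\header{Our Motivations.}
These bounds charge every pair for the slowest part of the graph. One poorly attached cluster makes $\Lmax$ large, and values above $10^5$ are reported in \cite{CWW}. Yet the walks from a given $s$ and $t$ may become nearly indistinguishable much earlier, and the rest of the series is then negligible. An algorithm can stop early only if it can certify that this has happened. We determine the number of queries that this takes.

\subsection{Our Contributions}
Throughout, $0<\epsilon\le1$, and $T\le L$ is the pair mixing time of Definition~\ref{def:T}.

First, we estimate $R_L$ with $\tO(T/\epsilon^{2/3}+\sqrt{TL/\epsilon})$ queries, or in $\tO(T^{4/3}/\epsilon^{2/3}+T^{3/4}\sqrt{L/\epsilon})$ time, with high probability and without knowing $T$. The same holds for $R$ when $L\ge\Lmax$. For polylogarithmic $T$, both bounds are $\tO(\epsilon^{-2/3}+\sqrt{L/\epsilon})$. For fixed $\epsilon$, this is less than the cost of one walk of length $L$. Proposition~\ref{prop:typical} shows that $T$ is this small for most pairs in large graphs with few slowly decaying eigenvalues.

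Second, the improvement over \eqref{eq:bisper} does not depend on $T$ being small. For every graph and every $L$, the time to estimate $R_L$ is $\tO(\min\{L^{4/3}/\epsilon^{2/3},L^3/(\epsilon d)^2,m\})$. The bound of \cite{CWY} thus extends to truncated queries, with no spectral assumption.

Third, we prove a lower bound of $\tilde\Omega(T/\epsilon^{2/3}+\sqrt{TL/\epsilon})$ queries, for small $\epsilon$, $T$ at least logarithmic, and algorithms that know only an upper bound $L$ on $\Lmax$. So the dependence on the global mixing time can be reduced to a square root, and no further.

\section{Preliminaries}
\header{Notations.}
The graph $G=(V,E)$ is simple, undirected and connected, and $s\ne t$. We write $A$ and $D$ for its adjacency and degree matrices, and $\vol(S)=\sum_{v\in S}d(v)$. The eigenvalues of $D^{-1}A$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, and $\lambda=\max\{\lambda_2,|\lambda_n|\}$.

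\header{Problem Definition.}
We are given $s,t,m$, an integer $L\ge1$, an error $0<\epsilon\le1$ and a failure probability $p_f$. We must estimate $R_L$ within $\epsilon$ with probability at least $1-p_f$. A query returns the degree or the $i$-th neighbor of a node. Queries and real arithmetic operations take unit time. The notation $\tO$ hides factors polylogarithmic in $L/(\epsilon p_f)$.

\subsection{Probabilistic Interpretation}
Put $h_\ell(x,y)=p^{(\ell)}(x,y)/d(y)$. Let $\chi_i$ be eigenvectors of $D^{-1}A$ that are orthonormal for the inner product $\sum_vd(v)f(v)g(v)$. Then $h_\ell(x,y)=\sum_i\lambda_i^\ell\chi_i(x)\chi_i(y)$, which is symmetric in $x$ and $y$. With $\nu_i=(\chi_i(s)-\chi_i(t))^2$,
\[
a_\ell=\sum_{i\ge2}\nu_i\lambda_i^\ell,\qquad
a_{2\ell}=\sum_v\frac{(p^{(\ell)}(s,v)-p^{(\ell)}(t,v))^2}{d(v)},\qquad
R=\sum_{i\ge2}\frac{\nu_i}{1-\lambda_i}.
\]
In particular,
\begin{equation}\label{eq:mono}
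|a_j|\le a_{2\ell}\le a_0\le2/d\qquad\text{for all }j\ge2\ell .
\end{equation}
As in \cite{YT}, summing a geometric series gives $|R-R_L|\le\epsilon/2$ whenever $\lambda<1$ and
\[
L\ge\Lmax:=\Big\lceil\log_{1/\lambda}\frac{2a_0}{\epsilon(1-\lambda)}\Big\rceil .
\]

\begin{definition}[Pair Mixing Time]\label{def:T}
Let $\delta=\epsilon/(1200L)$. Then $T$ is the least $\ell\in\{1,\dots,L\}$ with $a_{2\ell}\le\delta$, and $T=L$ if there is no such $\ell$.
\end{definition}

If $\epsilon d>8L$, then $|R_L|\le\epsilon/2$ by \eqref{eq:mono}, and we answer $0$. From now on we assume $\epsilon d\le8L$.

\subsection{Key Techniques}
\header{Local PageRank.}
Let $\pi_y(v)=\alpha\sum_{\ell\ge0}(1-\alpha)^\ell p^{(\ell)}(y,v)$. We need a sparse vector $\hat\pi_y$ with $|\hat\pi_y(v)-\pi_y(v)|\le\xi d(v)$ for all $v$, where $\alpha,\xi\in(0,1)$. Two results improve on the push algorithm of \cite{ACL}.
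\begin{itemize}
\item[(P1)] \cite[Theorem 1.2]{CWY}. With probability $1-p$, such a vector with support volume at most $2/\xi$ is found with $O(1/\xi)$ queries, in time $\alpha^{-1/2}\xi^{-1}\operatorname{polylog}(1/(\alpha\xi p))$.
\item[(P2)] \cite[Theorem 1.2]{LXYZ}. Such a vector is found in expected time $\xi^{-1-o(1)}$ in an idealized model, where SDDM systems (positive definite, diagonally dominant, with nonpositive off-diagonal entries) are solved exactly in nearly linear time.
\end{itemize}
Only part (iii) of Theorem~\ref{thm:cost} uses (P2).

\header{Linear Solvers.}
Let $M$ be positive definite, symmetric and diagonally dominant (SDD), with $z$ nonzero entries. A vector $x$ with $\|x-M^{-1}b\|_M\le\eta\|M^{-1}b\|_M$ can be computed with probability $1-p$ in time $z\operatorname{polylog}(z/(\eta p))$ \cite{ST}.

\header{Median of Means.}
Take $O(\log(1/p))$ independent means, each of $N$ samples of a variable $Z$. By the Chebyshev and Chernoff bounds, their median is within $2\sqrt{\mathbf{Var}[Z]/N}$ of $\E Z$ with probability $1-p$.

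\section{Related Works}
\subsection{Transition-Probabilities-Based Methods}
Sampling algorithms for \eqref{eq:series} were given in \cite{PLYG,YT}. The bidirectional method, which combines push with sampling \cite{BL}, was applied to ER in \cite{CWW,YLLW,KWY}. The closest work is \cite{CWY}. It reduces $R$ to powers of PageRank and solves linear systems on a locally explored set, as we also do. Its bounds are worst-case over all pairs. Table~\ref{tab:cmp} compares the results.

\begin{table}[h]\centering
\caption{The bounds that do not involve $d$ or $m$, up to logarithmic factors. In the last two rows, the two columns use different parameter settings.}\label{tab:cmp}
\begin{tabular}{llll}\toprule
Method&Target&Queries&Time\\\midrule
BiSPER \cite{CWW}&$R_L$&$L^{7/3}/\epsilon^{2/3}$&$L^{7/3}/\epsilon^{2/3}$\\
Cui, Wei, Yang \cite{CWY}&$R$&$L/\epsilon^{2/3}$&$L^{4/3}/\epsilon^{2/3}$\\
This paper&$R_L$&$T/\epsilon^{2/3}+\sqrt{TL/\epsilon}$&$T^{4/3}/\epsilon^{2/3}+T^{3/4}\sqrt{L/\epsilon}$\\\bottomrule
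\end{tabular}
\end{table}

\subsection{Property Testing and Rational Approximation}
Comparing two walk distributions in $\ell_2$ is a standard step in testing cluster structure \cite{CPS,CKKMP}, where it is done by counting collisions. We need a test with no assumption on the norms of the two distributions, and we use walks in both directions. The division of samples among scales is Levin's work-investment strategy \cite{Gol}. Our lower bound builds on the cycle-avoidance argument of \cite{GR} and on hidden parities as in \cite{CKKMP}.

Krylov matrices of symmetric matrices are known to have low numerical rank \cite{BT}, and rational approximation reduces the matrix exponential to SDD solves \cite{OSV}. Lemma~\ref{lem:compress} is an explicit form of these ideas, based on the classical Takenaka--Malmquist functions \cite{Walsh}.

\section{Our Approach}
\subsection{High Level Idea}
We search for $T$ by doubling, and then estimate only the first $O(T)$ terms of the series. The main task is to decide whether $a_{2\ell}$ is below $\delta$. This number is a difference of terms that can be far larger than $\delta$, so estimating those terms separately would be too expensive. Instead we sample the endpoint $v$ of a walk, and use walks back from $v$ to ask whether $v$ is more likely under $s$ or under $t$.

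The algorithm has a mode $\omega\in\{0,1/2\}$. The word \emph{cost} means the number of queries when $\omega=0$, and the running time when $\omega=1/2$. Each randomized step is run with failure probability $p=(\epsilon p_f/(2L))^{C}$ for a large constant $C$. The lemmas below describe the outcome when no step fails.

\header{Algorithm 1 (PairSPER).}
\begin{enumerate}
\item For $k=1,2,4,\dots$ with $8k<L$, run \textsc{Test}$(k)$, stopping at the first acceptance.
\item Set $K=8k$ if a test accepted, and $K=L$ otherwise. Return \textsc{Estimate}$(K)$.
\item If the cost exceeds $m$ at any moment, abandon steps 1 and 2 and return \textsc{Global}.
\end{enumerate}

\subsection{Push Phase and Compressing the Layers}
Fix a horizon $K\ge1$. Call $S\subseteq V$ a \emph{$\theta$-cover} if
\[
\phi(v):=\sum_{\ell=0}^K\big(h_\ell(s,v)+h_\ell(t,v)\big)\le\theta\qquad\text{for all }v\notin S .
\]
Since $h_\ell(y,v)\le1/d(y)$, the empty set is a $2(K+1)/d$-cover.

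\begin{lemma}[Cover]\label{lem:cover}
For $0<\theta\le K$, a $\theta$-cover of volume $O(K/\theta)$ can be found at cost $\tO(K^{1+\omega}/\theta)$.
\end{lemma}

Define $h^S_\ell$ like $h_\ell$, but counting only walks that stay in $S$ at all times $0,\dots,\ell$. These vectors replace the reserve vectors of \cite{CWW}. Computing them layer by layer would take $K\vol(S)$ time, which the next lemma avoids.

\begin{lemma}[Compression]\label{lem:compress}
Let $y\in S$ and $0<\eta<1/2$. In time $\vol(S)\operatorname{polylog}(K\vol(S)/(\eta p))$ one can compute vectors $u_1,\dots,u_M$, with $M=O(\log^2(K/\eta))$, such that
\[
\Big|h^S_\ell(y,v)-\sum_{i=1}^Mc_i(\ell)u_i(v)\Big|\le\eta\qquad(0\le\ell\le K,\ v\in S).
\]
The scalars $c_i(\ell)$ do not depend on the graph. They can be tabulated in $O(KM)$ time, and the sums $\sum_{\ell\le K}c_i(\ell)$ can be computed in $\operatorname{polylog}(K/\eta)$ time.
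\end{lemma}

\subsection{Monte Carlo Phase}
For $I\subseteq\{0,\dots,K\}$ and $y\in\{s,t\}$, let $F_y(v)=\sum_{\ell\in I}h_\ell(y,v)$ and $F^S_y(v)=\sum_{\ell\in I}h^S_\ell(y,v)$. We fix the numerical tolerance $\eta=\delta/32$.

\begin{lemma}[Sampler]\label{lem:sampler}
Let $S$ be a $\theta$-cover. For every node $v$ there is a variable $Z\ge0$, determined by a $K$-step walk from $v$, with
\[
F_y(v)=F^S_y(v)+\E Z,\qquad\E Z\le\theta,\qquad\E Z^2\le2\theta\,\E Z .
\]
After $\tO(\vol(S)+K)$ preprocessing time, $F^S_y(v)$ can be evaluated in $\tO(1)$ time and $Z$ can be sampled in $\tO(K)$ time. Both have numerical error at most $\eta$.
\end{lemma}

\textsc{Estimate}$(K)$ takes $I=\{0,\dots,K\}$, so that $R_K=F_s(s)-2F_s(t)+F_t(t)$. It estimates each of the three values within $\epsilon/16$ by a median of means. It uses either the empty cover or Lemma~\ref{lem:cover} with $\theta=K^{\omega/3}\epsilon^{2/3}$, whichever has the smaller cost bound below. \textsc{Global} reads the whole graph and applies Lemma~\ref{lem:compress} with $S=V$ and $K=L$.

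\begin{lemma}[Estimation]\label{lem:est}
For $K\le L$, \textsc{Estimate}$(K)$ returns $R_K$ within $\epsilon/4$ at cost
\[
\tO\big(\min\{K^{1+2\omega/3}/\epsilon^{2/3},\ K+K^3/(\epsilon d)^2\}\big).
\]
\textsc{Global} returns $R_L$ within $\epsilon/2$ in time $m\operatorname{polylog}(mL/(\epsilon p_f))$.
\end{lemma}

\subsection{Testing Whether the Pair Has Mixed}
Let $K=4k$ and $I=\{2k,2k+2,\dots,4k-2\}$. Put $f_y=F_y/k$ and $f=f_s-f_t$. The test uses a $k\rho$-cover $S$. It takes either $S=\emptyset$ and $\rho=10/d$, or the set from Lemma~\ref{lem:cover} with $\rho=\sqrt{\delta k^{\omega-1}}$, whichever has the smaller cost bound in Lemma~\ref{lem:test}. Let $\Lambda=\Theta(\log(1/p))$ be a sufficiently large integer.

\header{Algorithm 2 (\textsc{Test}$(k)$).}
\begin{enumerate}
\item Let $\tilde f$ be the computed value of $(F^S_s-F^S_t)/k$ on $S$, and $0$ elsewhere. Set $B=\{v:|\tilde f(v)|\ge4\rho\}$ and $W=\sum_{v\in B}d(v)\tilde f(v)^2$.
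\item Let $\sigma_j=2^j\sqrt\delta$, and let $j^*\ge0$ be least with $\sigma_{j^*}^2\ge6\rho$. For each $j=0,\dots,j^*$, repeat the following $\Lambda4^j$ times.
\begin{enumerate}
\item Choose $y\in\{s,t\}$ and $\ell\in I$ uniformly. Let $v$ be the endpoint of an $\ell$-step walk from $y$.
\item If $v\notin B$, estimate $f_s(v)$ and $f_t(v)$ by medians of means with groups of $\lceil128\rho/\sigma_j^2\rceil$ samples. Replace negative estimates by $0$. Raise a flag if the square roots of the two estimates differ by at least $2\sigma_j$.
\end{enumerate}
\item Accept if $W\le4\delta$ and at most $\Lambda$ flags were raised.
\end{enumerate}

\begin{lemma}[Test]\label{lem:test}
Let $k\le L$. \textsc{Test}$(k)$ accepts if $a_{4k}\le\delta$, and rejects if $a_{8k}>300\delta$. Its cost is
\[
\tO\big(\min\{k^{(1+\omega)/2}/\sqrt\delta,\ k/(d\delta)\}\big).
\]
\end{lemma}

\subsection{Theoretical Analysis}
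\begin{theorem}[Correctness of Approximation]\label{thm:correct}
With probability at least $1-p_f$, the output $\hat R$ of PairSPER satisfies $|\hat R-R_L|\le\epsilon/2$. If $L\ge\Lmax$, it then also satisfies $|\hat R-R|\le\epsilon$.
\end{theorem}

\begin{theorem}[Complexity]\label{thm:cost}
Let $0<\epsilon\le1$ and $\epsilon d\le8L$, and put
\[
\mathcal C_\omega=\min\Big\{\frac{T^{1+2\omega/3}}{\epsilon^{2/3}},\ \frac{T^3}{\epsilon^2d^2}\Big\}
+\min\Big\{T^{(1+\omega)/2}\sqrt{\frac L\epsilon},\ \frac{TL}{\epsilon d}\Big\}.
\]
Each of the following holds with probability at least $1-p_f$.
\begin{enumerate}
\item[(i)] With $\omega=0$, PairSPER makes $\tO(\min\{\mathcal C_0,m\})$ queries.
\item[(ii)] With $\omega=1/2$, it takes $\tO(\min\{\mathcal C_{1/2},m\})$ time.
\item[(iii)] In the idealized model of (P2), a variant with the same accuracy takes $\tO(\min\{\mathcal C_0^{1+o(1)},m\})$ time.
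\end{enumerate}
For every pair, $\mathcal C_\omega=O(\min\{L^{1+2\omega/3}/\epsilon^{2/3},L^3/(\epsilon d)^2\})$.
\end{theorem}

The lemmas are proved in Appendix~\ref{app:lemmas} and the two theorems in Appendix~\ref{app:main}.

\subsection{Lower Bounds and Comparison with Other Methods}
The two degree-free terms of $\mathcal C_0$ are both necessary. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are constants $C,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $C\log(L/\epsilon)\le T_0\le L$. Consider an algorithm that is given $s,t,n,m,L,\epsilon$ and makes degree, neighbor and adjacency queries at arbitrary nodes. Suppose that
\begin{enumerate}
\item[(a)] on every instance with $\Lmax\le L$, it estimates $R$ (or $R_L$) within $\epsilon$ with probability at least $0.9$;
\item[(b)] on those instances that also have $T\le T_0$, it halts within $Q$ queries with probability at least $0.9$.
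\end{enumerate}
Then $Q=\tilde\Omega\big(T_0/\epsilon^{2/3}+\sqrt{T_0L/\epsilon}\big)$.
\end{theorem}

The next proposition gives a class of graphs on which our bounds are polynomially below those of \cite{CWY} for most pairs. The exceptional eigenvalues may be arbitrarily close to $\pm1$.

\begin{proposition}\label{prop:typical}
Let $0<\beta,\gamma<1$. Suppose that at most $\beta\delta m/2$ of $\lambda_2,\dots,\lambda_n$ exceed $1-\gamma$ in absolute value. Draw $s$ and $t$ independently with probability proportional to degree. Then $T\le\lceil\frac1{2\gamma}\ln\frac4{\beta\delta}\rceil$ with probability at least $1-\beta$.
\end{proposition}
\begin{proof}
For $i\ge2$, $\chi_i(s)$ has mean $0$ and variance $1/(2m)$, so $\E\nu_i=1/m$. Since $n\le2m$, we get $\E a_{2\ell}\le\beta\delta/2+2e^{-2\gamma\ell}$. This is at most $\beta\delta$ for the stated $\ell$, and Markov's inequality applies.
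\end{proof}

The algorithm of \cite{CWY} assumes only $\lambda_2\le1-\gamma$, with no bound on $\lambda_n$. That setting is covered too. Treating positive and nonpositive eigenvalues separately gives
\[
\Big|R-2^{-q}\sum_{j=0}^q\binom qjR_{L+j}\Big|
=\Big|\sum_{i\ge2}\frac{\nu_i\lambda_i^{L+1}}{1-\lambda_i}\Big(\frac{1+\lambda_i}2\Big)^q\Big|
\le a_0\big(2^{-q}+e^{-\gamma L}/\gamma\big).
\]
So $O(\log(2/\epsilon))$ truncated queries of length $\tO(1/\gamma)$ suffice to estimate $R$.

\section{Conclusion}
Up to logarithmic factors, and in the range of Theorem~\ref{thm:lower}, estimating ER takes $T/\epsilon^{2/3}+\sqrt{TL/\epsilon}$ queries. The first term pays for summing the series and the second for certifying where it can be cut. Our running time almost matches this bound in the idealized model of (P2). Without that model a gap of at most $T^{1/3}$ remains, and it comes entirely from the PageRank routine. We have not proved that the degree-dependent terms are tight in $T$, and we report no experiments.

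\appendix
\section{Proofs of Lemmas \ref{lem:cover}--\ref{lem:test}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Apply (P1) to $y=s,t$ with $\alpha=1/(K+1)$ and $\xi=\theta/(6e(K+1))$. Let $S$ consist of the nodes with $\hat\pi_y(v)\ge2\xi d(v)$ for some $y$. Such a node has $\pi_y(v)\ge\xi d(v)$, so $\vol(S)\le2/\xi$. A node outside $S$ has $\pi_y(v)\le3\xi d(v)$ for both $y$. Since $(1-\alpha)^K\ge1/e$, it satisfies
\[
\phi(v)\le e(K+1)\,\frac{\pi_s(v)+\pi_t(v)}{d(v)}\le\theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Let $D_S,A_S$ be the principal submatrices on $S$. Put $\beta=K/(K+1)$ and $X=\beta D_S^{-1/2}A_SD_S^{-1/2}$. Then $\|X\|\le\beta$ and
\begin{equation}\label{eq:killed}
h^S_\ell(y,v)=\beta^{-\ell}(X^\ell)_{vy}\big/\sqrt{d(y)d(v)},\qquad\beta^{-\ell}\le e\quad(\ell\le K).
\end{equation}

\emph{A rational basis.} For real $|\zeta|<1$ let $b_\zeta(x)=(x-\zeta)/(1-\zeta x)$. This function has modulus at most $1$ on the closed unit disc. With $w(x)=(1+x)/(1-x)$ we have $b_\zeta(x)=(w(x)-w(\zeta))/(w(x)+w(\zeta))$.

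Let $\zeta_1,\dots,\zeta_M$ list the points $(4^j-1)/(4^j+1)$ for integers $|j|\le\lceil\log_4(2K+1)\rceil$, each repeated $q$ times. Put
\[
B_i=\prod_{j\le i}b_{\zeta_j},\qquad\psi_i(x)=\frac{B_{i-1}(x)}{1-\zeta_ix}.
\]
For $x\in[-\beta,\beta]$, the value $w(x)$ lies in $[1/(2K+1),2K+1]$, so it is within a factor $2$ of one of the values $w(\zeta)=4^j$. For that point $|b_\zeta(x)|\le1/3$. Hence $|B_M(x)|\le3^{-q}$.

Telescoping the identity $1-b_\zeta(z)b_\zeta(x)=\frac{(1-\zeta^2)(1-zx)}{(1-\zeta z)(1-\zeta x)}$ gives
\[
\frac1{1-zx}=\sum_{i=1}^M(1-\zeta_i^2)\psi_i(z)\psi_i(x)+\frac{B_M(z)B_M(x)}{1-zx}.
\]
Let $\gamma_i(\ell)$ be the coefficient of $z^\ell$ in $(1-\zeta_i^2)\psi_i(z)$. By Cauchy's estimate, $|\gamma_i(\ell)|\le2$, and the Taylor coefficients of $B_M$ have modulus at most $1$. Comparing coefficients of $z^\ell$ yields
\[
\Big|x^\ell-\sum_i\gamma_i(\ell)\psi_i(x)\Big|\le(K+1)3^{-q}\qquad(x\in[-\beta,\beta],\ \ell\le K).
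\]
The same bound holds in operator norm with $X$ in place of $x$.

\emph{Computing the vectors.} The vectors $x_i=\psi_i(X)e_y$ satisfy
\[
v_0=e_y,\qquad x_i=(I-\zeta_iX)^{-1}v_{i-1},\qquad v_i=(X-\zeta_iI)x_i .
\]
After diagonal scaling, each step is a solve with the SDD matrix $D_S-\zeta_i\beta A_S$. The spectrum of $I-\zeta_iX$ lies in $[1/(K+1),2]$. So each step can be carried out with Euclidean error $\eta'$ in time $\vol(S)\operatorname{polylog}(K\vol(S)/(\eta'p))$.

Since $\|b_{\zeta_i}(X)\|\le1$, the accumulated error in $v_i$ is at most $2i\eta'$. The error in $x_i$ is then at most $(2M(K+1)+1)\eta'$. Set $c_i(\ell)=\beta^{-\ell}\gamma_i(\ell)$, and let $u_i(v)$ be the computed $x_i(v)$ divided by $\sqrt{d(y)d(v)}$. By \eqref{eq:killed}, the total error is at most
\[
e\big[(K+1)3^{-q}+2M(2M(K+1)+1)\eta'\big].
\]
This is at most $\eta$ for suitable $q=O(\log(K/\eta))$ and $\eta'=(\eta/K)^{O(1)}$.

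\emph{Computing the scalars.} Multiplying or dividing a power series by a linear factor takes $O(K)$ time up to order $K$, which gives the table. The sum $\sum_{\ell\le K}c_i(\ell)$ is the coefficient of $z^K$ in $(1-\zeta_i^2)\psi_i(z/\beta)/(1-z)$. These coefficients obey a linear recurrence of order at most $M+1$, which we solve by repeated matrix squaring.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
Let $r_i(u)$ be the probability that a walk from $y$ is first outside $S$ at time $i$ and at node $u$, divided by $d(u)$. It vanishes for $u\in S$. Let $(X_j)$ be a walk from $v$. Splitting walks from $y$ at their first exit, and reversing the second part, gives the invariant of \cite{BL}:
\begin{equation}\label{eq:inv}
h_\ell(y,v)=h^S_\ell(y,v)+\sum_{j=0}^\ell\E\,r_{\ell-j}(X_j).
\end{equation}
Define
\[
w_j(u)=\sum_{\ell\in I,\ \ell\ge j}r_{\ell-j}(u),\qquad Z=\sum_{j=0}^Kw_j(X_j).
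\]
Then \eqref{eq:inv} gives $\E Z=F_y(v)-F_y^S(v)$. For $u\notin S$, it also gives
\[
\E\Big[\sum_{i\ge j}w_i(X_i)\ \Big|\ X_j=u\Big]=\sum_{\ell\in I,\ \ell\ge j}h_{\ell-j}(y,u)\le\phi(u)\le\theta .
\]
All terms of $Z$ vanish until the walk is first outside $S$. Conditioning on that time and node shows $\E Z\le\theta$. Next,
\[
Z^2\le2\sum_jw_j(X_j)\sum_{i\ge j}w_i(X_i).
\]
Conditioning the $j$-th summand on $X_j$ shows $\E Z^2\le2\theta\,\E Z$. This is Khasminskii's argument \cite{Kha}.

It remains to evaluate these quantities. If $y\notin S$, then $F^S_y=0$ and the only nonzero residue is $r_0(y)=1/d(y)$. Otherwise $r_0=0$, and for $u\notin S$ and $i\ge1$,
\[
r_i(u)=\frac1{d(u)}\sum_{x\in S,\ x\sim u}h^S_{i-1}(y,x).
\]
Apply Lemma~\ref{lem:compress} with tolerance $\eta/(K+1)^2$. One scan of the edges at $S$ computes $\bar u_i(u)=d(u)^{-1}\sum_{x\in S,\,x\sim u}u_i(x)$ for all outside neighbors $u$ of $S$. We store these values in a search tree. Then $w_j(u)$ is approximated by $\sum_iC_i(j)\bar u_i(u)$, where $C_i(j)=\sum_{\ell\in I,\,\ell>j}c_i(\ell-j-1)$. For each $i$, all $C_i(j)$ come from one convolution of length $O(K)$. Likewise $F^S_y(v)$ is approximated by $\sum_iu_i(v)\sum_{\ell\in I}c_i(\ell)$. Each of $Z$ and $F^S_y(v)$ is a sum of at most $(K+1)^2$ approximated terms, so its error is at most $\eta$.
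\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
By Lemma~\ref{lem:sampler}, $\mathbf{Var}[Z]\le2\theta^2$, so $\tO(1+\theta^2/\epsilon^2)$ samples suffice. With the cover from Lemma~\ref{lem:cover}, the cost is
\[
\tO(K^{1+\omega}/\theta+K+K\theta^2/\epsilon^2)=\tO(K^{1+2\omega/3}/\epsilon^{2/3}).
\]
With the empty cover, $\theta=O(K/d)$ and the cost is $\tO(K+K^3/(\epsilon d)^2)$.

For \textsc{Global} we have $h^V_\ell=h_\ell$. Use Lemma~\ref{lem:compress} for $y=s,t$ with tolerance $\epsilon/(8(L+1))$. Only the sums $\sum_{\ell\le L}c_i(\ell)$ are needed, so no table of length $L$ is built.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $\Phi=\sum_vd(v)f(v)^2$. The spectral expansion gives $\Phi=\sum_i\nu_i\big(\frac1k\sum_{\ell\in I}\lambda_i^\ell\big)^2$. All $\ell\in I$ are even and lie in $[2k,4k]$, so
\[
a_{8k}\le\Phi\le a_{4k}.
\]
Write $\Phi=\Phi_B+\Phi'$, where $\Phi_B$ is the part of the sum over $B$.

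\emph{Nodes in $B$.} By Lemma~\ref{lem:sampler}, both $f_y-F_y^S/k$ lie in $[0,\rho]$. For either choice of cover, $\rho\ge\delta\ge2\eta$. Hence $|f-\tilde f|\le2\rho$ everywhere. On $B$ we get $\frac12|\tilde f|\le|f|\le\frac32|\tilde f|$, so
\begin{equation}\label{eq:heavy}
\tfrac49\Phi_B\le W\le4\Phi_B .
\end{equation}
Outside $B$ we get $|f|\le6\rho$.

\emph{Nodes outside $B$.} Let $g=|\sqrt{f_s}-\sqrt{f_t}|$ outside $B$, and $g=0$ on $B$. Outside $B$ we have $|f|=g(\sqrt{f_s}+\sqrt{f_t})$, which implies
\[
g^2\le|f|\le6\rho,\qquad(f_s+f_t)g^2\le f^2\le2(f_s+f_t)g^2 .
\]
Step 2(a) selects $v$ with probability $d(v)(f_s(v)+f_t(v))/2$. So $Y=\E\,g(v)^2$ satisfies
\begin{equation}\label{eq:light}
2Y\le\Phi'\le4Y .
\end{equation}

\emph{Accuracy of step 2(b).} By Lemma~\ref{lem:sampler}, $\mathbf{Var}[Z/k]\le2\rho f_y(v)$. In the absence of numerical error, the median of means is therefore within $\sigma_j\sqrt{f_y(v)}/4$ of $f_y(v)$. Its square root is then within $\sigma_j/4$ of $\sqrt{f_y(v)}$. Numerical error changes the square root by at most $\sqrt{2\eta}\le\sigma_j/4$. So $g(v)$ is estimated within $\sigma_j$. A flag is always raised if $g(v)\ge3\sigma_j$, and never if $g(v)<\sigma_j$.

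\emph{Counting flags.} Let $N^+$ count the samples, over all levels $j$, with $g(v)\ge\sigma_j$. Let $N^-$ count those with $g(v)\ge3\sigma_j$. The number of flags lies between $N^-$ and $N^+$, and each of these is a sum of independent indicators. For $0\le g\le\sigma_{j^*}$,
\[
\sum_j\sigma_j^2\,\mathbf 1[g\ge\sigma_j]\le\tfrac43g^2,\qquad
\sum_j\sigma_j^2\,\mathbf 1[g\ge3\sigma_j]\ge\tfrac1{36}g^2-\tfrac14\delta .
\]
The second inequality is trivial if $g<3\sigma_0$. Otherwise the largest $j$ with $3\sigma_j\le g$ has $\sigma_j>g/6$. Level $j$ draws $\Lambda\sigma_j^2/\delta$ samples, so
\[
\E N^+\le\frac{4\Lambda Y}{3\delta},\qquad\E N^-\ge\Lambda\Big(\frac Y{36\delta}-\frac14\Big).
\]

If $a_{4k}\le\delta$, then \eqref{eq:heavy} and \eqref{eq:light} give $W\le4\delta$ and $Y\le\delta/2$. Thus $\E N^+\le2\Lambda/3$, and the test accepts by the Chernoff bound.

If $a_{8k}>300\delta$, then $\Phi_B>9\delta$ or $\Phi'>291\delta$. In the first case $W>4\delta$. In the second case $Y>72\delta$, so $\E N^-\ge7\Lambda/4$, and the Chernoff bound gives more than $\Lambda$ flags. In both cases the test rejects.

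\emph{Cost.} Level $j$ uses $\tO(4^j+\rho/\delta)$ walks, and $4^{j^*}=O(\rho/\delta)$. The walks therefore take $\tO(k\rho/\delta)$ time in total. A cover from Lemma~\ref{lem:cover}, its preprocessing and step 1 cost $\tO(k^\omega/\rho+k)$. Here $k\le k\rho/\delta$, and $\rho=\sqrt{\delta k^{\omega-1}}$ gives the first bound. The empty cover gives the second.
\end{proof}

\section{Proofs of Theorems \ref{thm:correct} and \ref{thm:cost}}\label{app:main}
There are at most polynomially many randomized steps in $L/(\epsilon p_f)$. By a union bound, none of them fails with probability at least $1-p_f$. We work on this event.

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
If the output comes from \textsc{Global}, or if $K=L$, Lemma~\ref{lem:est} applies directly. Otherwise \textsc{Test}$(k)$ accepted and $K=8k$. Lemma~\ref{lem:test} gives $a_K\le300\delta=\epsilon/(4L)$. By \eqref{eq:mono}, $|R_L-R_K|\le La_K\le\epsilon/4$. The estimate of $R_K$ adds error at most $\epsilon/4$. The last claim follows from $|R-R_L|\le\epsilon/2$.
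\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Let $k^*$ be the least power of two with $k^*\ge T$. If $8k^*<L$, then $T<L$, so $a_{4k^*}\le a_{2T}\le\delta$ and the loop stops at $k^*$ at the latest. If $8k^*\ge L$, the loop ends before reaching $k^*$. In both cases every test has $k\le2T$, and $K\le16T$.

By Lemma~\ref{lem:test}, the $O(\log L)$ tests cost $\tO(1)$ times the second summand of $\mathcal C_\omega$. By Lemma~\ref{lem:est}, the final estimate costs $\tO(1)$ times the sum of $T$ and the first summand. The second summand is at least $T/8$, because $T\le L$, $\epsilon\le1$ and $\epsilon d\le8L$. So steps 1 and 2 cost $\tO(\mathcal C_\omega)$. Step 3 is triggered only if $m=\tO(\mathcal C_\omega)$, and it limits the total cost to $\tO(m)$. This proves (i) and (ii).

For (iii), use the parameters of mode $0$, measure cost by time, and replace (P1) by (P2). Restart each call that exceeds twice its expected time bound. A cover then takes $\tO((K/\theta)^{1+o(1)})$ time, and $K/\theta=O(\mathcal C_0)$ whenever one is computed. All other steps were already bounded in time.

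For the last claim, use $T\le L$ together with $L^{1+\omega/2}/\sqrt\epsilon\le L^{1+2\omega/3}/\epsilon^{2/3}$ and $L^2/(\epsilon d)\le8L^3/(\epsilon d)^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
In this appendix, $\Lambda=\ln(L/\epsilon)$ and $J=\lfloor cT_0/\Lambda\rfloor$ for a small constant $c$. We take $C$ large enough that $J\ge8$, and $\epsilon_0$ small. If $1/(1-\lambda)\le\Gamma\le L$, then both $T$ and $\Lmax$ are $O(\Gamma\Lambda)$.

It suffices to couple two random instances $G_0,G_1$ with the same $n$ and $m$, using the same coins for the algorithm, so that the following hold together with probability at least $0.8$:
\begin{itemize}
\item both instances have $\Lmax\le L$, and $G_0$ has $T\le T_0$;
\item their values of $R$ differ by more than $3\epsilon$;
\item the first $Q$ answers to the algorithm's queries agree.
\end{itemize}
Indeed, with probability at least $0.5$ the algorithm would also halt within $Q$ queries on $G_0$ and be correct on both instances, with the same output. This is impossible, because a correct output is within $3\epsilon/2$ of $R$.

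\header{Hiding a multigraph.}
Start with a multigraph, called the \emph{core}, whose nodes we call \emph{hubs}. Give each hub $M$ \emph{slots}. A slot is a pair of new nodes, called \emph{ports}, both adjacent to the hub. Each core edge occupies one slot at each of its ends; we join the first ports of these two slots, and also their second ports. In every remaining \emph{idle} slot, we join the two ports to each other. The resulting graph is simple. Each core edge has become two paths of length three, so resistances between hubs are multiplied by $3/2$.

\begin{lemma}\label{lem:hide}
Suppose that at least half the slots of each hub are idle, and that the second smallest eigenvalue of the core's Laplacian is at least $g>0$. Then $1/(1-\lambda)\le19+15M/g$.
\end{lemma}
\begin{proof}
Let $\mathcal E^\pm=\sum_{uv\in E}(f_u\pm f_v)^2$. Comparing each port with its hub $h$ gives, for any real $b$,
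\[
\sum_vd(v)(f_v-b)^2\le10M\sum_h(f_h-b)^2+4\mathcal E^-,\qquad
\sum_vd(v)f_v^2\le10M\sum_hf_h^2+4\mathcal E^+ .
\]
The energy of $f$ in the core is at most $\frac32\mathcal E^-$. Taking $b$ to be the mean over the hubs gives $1/(1-\lambda_2)\le15M/g+4$.

Each idle slot forms a triangle $h,u,u'$ with $2f_h=(f_h+f_u)+(f_h+f_{u'})-(f_u+f_{u'})$. Hence $\frac M2\sum_hf_h^2\le\frac34\mathcal E^+$, which gives $1/(1+\lambda_n)\le19$.
\end{proof}

\header{The term $T_0/\epsilon^{2/3}$.}
For $T_0=L$ this term is known \cite{CWY}; we give a direct argument for all $T_0$. Let $k=\lfloor\epsilon^{-2/3}\rfloor$. Take two hubs $s,t$ with $Jk$ slots each. Independently for each $j$, join their $j$-th slots by a core edge. The probability of doing so is $1/J$ in $G_0$, and $(1+50/\sqrt k)/J$ in $G_1$.

Let $k_0,k_1$ be the numbers of core edges. By Chebyshev's inequality, with probability at least $0.98$ both lie in $[k/2,2k]$ and $k_1-k_0\ge25\sqrt k$. The resistances $3/(2k_0)$ and $3/(2k_1)$ then differ by more than $9k^{-3/2}\ge9\epsilon$. Lemma~\ref{lem:hide} gives $1/(1-\lambda)=O(J)$, so $T$ and $\Lmax$ are at most $T_0$ in both instances.

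Each query is determined by one of the independent choices. The Kullback--Leibler divergence per choice is $O(1/(Jk))$. By the chain rule and Pinsker's inequality, the answers can be coupled with probability $0.9$ unless $Q=\Omega(Jk)$. Therefore $Q=\Omega(T_0/(\Lambda\epsilon^{2/3}))$.

\header{The term $\sqrt{T_0L/\epsilon}$.}
We may assume $L/T_0\ge C'\Lambda^3$ for a large constant $C'$. Otherwise the first bound already implies the second up to logarithmic factors. Put
\[
k=\lfloor1/(50\epsilon)\rfloor,\qquad N=k\lfloor cL/(J\Lambda)\rfloor .
\]
Then $N/k\ge C'\Lambda^3/2$ and $\ln N\le\Lambda$.

\emph{Construction.} Choose uniform permutations $\pi_1,\pi_2,\pi_3$ of $[N]$ and a uniform $o\in[N]$. The \emph{base} graph has an edge from $v$ to $\pi_i(v)$ for each $v$ and $i$. An edge from $v$ to $\pi_3(v)$ is \emph{twisted} if $v\le\kappa$. We take $\kappa=N$ in $G_0$ and $\kappa=k$ in $G_1$.

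Choose independent uniform bits $x(v)$. The \emph{shift} of a base edge from $v$ to $v'$ is $x(v)+x(v')$, plus $1$ if it is twisted, modulo $2$. The core has hubs $[N]\times\mathbb Z_2$. A base edge with shift $\sigma$ gives the two core edges from $(v,b)$ to $(v',b+\sigma)$. Put $s=(o,0)$ and $t=(o,1)$.

Each hub has six blocks of $J$ slots, one block for each edge end at its base node. That edge end occupies a uniformly random slot of its block, the same at $(v,0)$ and at $(v,1)$. The two instances share the permutations, $o$ and the slot positions.

\emph{Spectral gaps.} The relabeling $(v,b)\mapsto(v,b+x(v))$ removes $x$ and preserves $\{s,t\}$. After it, the core's Laplacian acts as the base Laplacian on functions that are even in $b$. On odd functions it acts as $6(I-W)$, where $6W$ is the base adjacency matrix with twisted edges counted as $-1$. Consequently
\[
R=\tfrac32\cdot2\cdot\tfrac16\,(I-W)^{-1}_{oo}=\tfrac12(I-W)^{-1}_{oo}.
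\]

By Friedman's theorem \cite{Fri}, with probability $1-o(1)$ all nontrivial adjacency eigenvalues of the $4$-regular graph given by $\pi_1,\pi_2$ have modulus at most $3.5$. Assume this holds. Write $f=\bar f\mathbf 1+f^\perp$ with $f^\perp\perp\mathbf 1$. Then
\begin{equation}\label{eq:form}
6f^\top(I-W)f\ge\tfrac12\|f^\perp\|^2+\sum_{v\le\kappa}(f_v+f_{\pi_3(v)})^2 .
\end{equation}
Using $(a+b)^2\ge a^2/2-b^2$, the last sum is at least $2\kappa\bar f^2-4\|f^\perp\|^2$. Keeping one sixteenth of that sum shows that \eqref{eq:form} is at least $\frac\kappa{8N}\|f\|^2$. The base Laplacian has gap at least $1/2$, so Lemma~\ref{lem:hide} applies with $g=\kappa/(8N)$.

In $G_0$ this gives $1/(1-\lambda)=O(J)$, so $T$ and $\Lmax$ are at most $T_0$. In $G_1$ it gives $1/(1-\lambda)=O(JN/k)=O(cL/\Lambda)$, so $\Lmax\le L$.

\emph{Resistances.} Choose an even $K=O(\Lambda)$ with $48(47/48)^K\le1/N$, and split
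\[
(I-W)^{-1}_{oo}=\sum_{\ell<K}(W^\ell)_{oo}+\big(W^K(I-W)^{-1}\big)_{oo}.
\]
In $G_0$, the eigenvalues of $W$ lie in $[-5.5/6,\,47/48]$. So the last term is at most $1/N$.

In $G_1$, let $\mu$ be the top eigenvalue of $W$, with unit eigenvector $\psi$. Testing with $\mathbf 1$ gives $6(1-\mu)\le4k/N$, and hence $\mu^K\ge1/2$. By \eqref{eq:form}, $\|\psi^\perp\|^2\le8k/N$. Since $k/N$ is small, Markov's inequality gives $\psi(o)^2\ge1/(4N)$ with probability at least $0.99$. Every eigenvalue contributes nonnegatively to the last term, because $K$ is even. So that term is at least
\[
\frac{\psi(o)^2\mu^K}{1-\mu}\ge\frac3{16k}.
\]

To compare the first terms, we count words as in \cite{BS}. The entry $(W^\ell)_{oo}$ is an average over words of length $\ell$ in the $\pi_i^{\pm1}$. A word contributes a sign if it fixes $o$, and $0$ otherwise. A word that reduces to the empty word contributes $+1$ in both instances.

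Any other word of length less than $K$ fixes $o$ with probability at most $2K^2/N$. To see this, follow its reduced form from $o$. Until a node is repeated, every step exposes a new edge, which ends at a visited node with probability at most $K/(N-K)$.

The first terms therefore differ by at most $4K^3/N$ in expectation, and by at most $400K^3/N$ with probability $0.99$. For large $C'$, the two resistances then differ by at least
\[
\frac12\Big(\frac3{16k}-\frac{401K^3}N\Big)\ge\frac1{16k}>3\epsilon .
\]

\emph{Indistinguishability.} Every query can be answered by one \emph{probe}. A probe asks whether a given slot of a base node is occupied. If it is, the probe reveals that base edge, its slot at the other end, and its shift.

Condition on the shared randomness and the algorithm's coins. As long as the revealed base edges form a forest, each new shift is a uniform bit independent of the earlier ones, in both instances. So the answers can be coupled until a revealed edge closes a cycle, where loops and parallel edges count as cycles.

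We bound the probability of closing a cycle. A probe to an unresolved block with fewer than $J/2$ earlier probes succeeds with probability at most $2/J$. At most $2Q/J$ blocks receive $J/2$ or more probes, and each yields at most one edge. So at most $4Q/J$ edges are revealed in expectation, and at most $80Q/J$ with probability $0.95$.

Failed probes and forest shifts carry no information about the permutations. Thus, after $e$ edges have been revealed, the far end of the next is uniform over at least $N-e$ nodes. At most $2e+1$ of these close a cycle. If $Q\le10^{-3}J\sqrt N$, a cycle is therefore closed with probability less than $0.1$.

In that case all three coupling conditions hold with probability at least $0.8$, which is a contradiction. Hence
\[
Q=\Omega(J\sqrt N)=\Omega\big(\sqrt{T_0L/\epsilon}\,/\Lambda\big).
\]
Together with the first bound, this proves Theorem~\ref{thm:lower}.\qed

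\end{document}
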